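# Approximation Limits of Unequal Smoothing in Functional-Edged Network Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional-edged network (FEN) estimator of Xu and Zhang penalizes the roughness of $K$ orthonormal temporal bases, each with its own coefficient. We study how well this objective can be minimized in the worst case when all data are observed. Let $\kappa$ be the ratio of the largest coefficient to the smallest, and let $L$ be the number of time points. Eigendecompositions achieve the approximation factor $\min\{\kappa,L^2\}+2$. We show that a polynomial loss is unavoidable unless P = NP. For every fixed rational $\kappa>1$, approximation within $\kappa^c$ is NP-hard, where $c>0$ is an absolute constant. When $\kappa$ may grow with the input, approximation is NP-hard within $\kappa^{1/3-\varepsilon}$ and within $L^{1/16}$. These lower bounds need only one edge and two distinct coefficient values, with $K$ part of the input. The proof shows that unequal smoothing can imitate missing data. It also shows that maximizing a sum of heterogeneous quadratic forms has no polynomial-time approximation scheme unless P = NP, even with only two distinct forms.

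## I. INTRODUCTION

In a metro system, the traffic between two stations is a curve over the day. In a sensor network, the link between two devices may be described by a spectrum. Xu and Zhang [1] model such networks by a Tucker decomposition with one community basis and $K$ orthonormal temporal bases. They estimate the model by least squares, with a roughness penalty of weight $\alpha_k$ on the $k$th temporal basis.

The freedom to choose different weights matters in their theory. Their Theorem 2 bounds the error at unobserved points, and they deduce from it a separate value of $\alpha_k$ for each basis. Their Theorem 3 concerns computation, and states that the gradient tends to zero along a Riemannian conjugate gradient iteration. It is natural to ask whether some efficient method could also guarantee a nearly optimal objective value.

Missing entries and an unknown community basis are familiar sources of difficulty, so we remove both. What remains is an eigenvalue problem when the weights are equal. We show that two different weights already change the answer. With $\kappa=\max_k\alpha_k/\min_k\alpha_k$, our results for one fully observed edge are as follows.

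| Smoothing coefficients | Achievable factor | NP-hard factor |
|---|---|---|
| Equal | $1$ | none |
| Two values, fixed rational $\kappa>1$ | $\kappa$ | $\max\{\kappa^c,\ c\kappa^{1/6}\}$ |
| Two values, $\kappa$ in the input | $\min\{\kappa,L^2\}$ | $\max\{\kappa^{1/3-\varepsilon},\ L^{1/16}\}$ |

Thus, unless P = NP, the best polynomial-time factor is $\kappa^{\Theta(1)}$, with exponents bounded uniformly over all $\kappa>1$. Simply ignoring the differences between the weights is optimal up to the exponent. The roughness matrix in our instances is the first-difference matrix of [1], which the reduction is not free to choose. All lower bounds concern worst-case data and let $K$ grow.

We discuss earlier work in Section II and state the theorems in Section III. Section IV builds the hard instances, and Section V concludes. The proofs are collected in the Appendix.

## II. LITERATURE REVIEW

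### A. Smoothed Functional Data Modeling

Rice and Silverman [2] subtract a roughness penalty from the variance of each orthonormal principal component. Silverman [3] instead places one smoothing parameter in the norm. Huang, Shen and Buja [4] allow several parameters by extracting components one after another. These procedures do not minimize a joint objective with unequal weights, as FEN does.

### B. Optimization Under Orthogonality Constraints

For one edge, FEN is a special case of maximizing $\sum_k g_k^TA_kg_k$ over orthonormal vectors, a problem studied by Bolla et al. [5]. The closest work is that of Gilman, Burer and Balzano [6], who give a semidefinite relaxation and conditions for its tightness. They note that one weighted trace (Brockett) cost is solved by an eigendecomposition, whereas no analytical solution is known for a sum of two. Our objective is such a sum.

General quadratic optimization is NP-hard on Grassmann and Stiefel manifolds [7], [8], and [8] also obtains a constant inapproximability factor from Max-Cut. Its Stiefel objective multiplies entries of different columns. Recent hardness results cover the unbalanced Procrustes problem [9], trace minimization with a linear term [10], and nonsymmetric trace optimization [11]. The FEN objective is symmetric, has no linear term, and couples its columns only through orthogonality. We know of no earlier multiplicative lower bound for it.

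### C. Matrix And Tensor Completion

Low-rank fitting with arbitrary missing entries is NP-hard [12], and remains hard under several relaxations [13]. For staircase patterns, however, the minimal completion rank has an explicit formula [14]. For complete tensors, the higher-order SVD has a constant approximation factor [15], which is tight for that algorithm [16].

None of these results explains the effect of unequal smoothing. Our reduction connects it to staircase completion, where hardness appears once the size of the completed entries is charged as well.

## III. FEN MODEL AND ITS APPROXIMATION LIMITS

### A. Notation

Tensors are bold, and $\mathbf Y_{(i)}$ is the mode-$i$ matricization. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The set $\mathrm{St}(n,k)$ consists of the $n\times k$ matrices with orthonormal columns. All projectors are orthogonal.

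For $L\ge2$, let $D\in\mathbb R^{(L-1)\times L}$ take first differences and put $H=D^TD$. The matrix $H$ has orthonormal cosine eigenvectors $u_0,\dots,u_{L-1}$, with eigenvalues

$$
\mu_j=4\sin^2\frac{\pi j}{2L},\qquad \frac{4j^2}{L^2}\le\mu_j\le\frac{\pi^2j^2}{L^2}.\tag{1}
$$

### B. Model Formulation

Let $\mathbf Y\in\mathbb R^{m\times m\times L\times N}$ contain $N$ fully observed samples of a network on $m$ nodes. Up to a factor of two, the estimator of [1] minimizes

$$
\|\mathbf Y-\mathbf B\times_1\Phi\times_2\Phi\times_3G\|_F^2+\sum_{k=1}^K\alpha_k\,g_k^THg_k\tag{2}
$$

over cores $\mathbf B$, community bases $\Phi\in\mathrm{St}(m,s)$ and temporal bases $G=[g_1,\dots,g_K]\in\mathrm{St}(L,K)$. Here $\alpha_k\ge0$, and we set $\kappa=\infty$ if some coefficient vanishes.

A *single-edge instance* has $m=s=2$, and only the edge from node 1 to node 2 is nonzero. Write its samples as the columns of $Y\in\mathbb R^{L\times N}$. Since $\Phi$ is square, minimizing (2) over $\mathbf B$ leaves

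$$
F_Y(G)=\|(I-GG^T)Y\|_F^2+\sum_{k=1}^K\alpha_k\,g_k^THg_k,\qquad F_Y^*=\min_G F_Y(G).\tag{3}
$$

The instance has *two levels* if, for some $\beta>0$ and $1\le r<K$,

$$
\alpha_1=\dots=\alpha_r=\kappa\beta,\qquad\alpha_{r+1}=\dots=\alpha_K=\beta.\tag{4}
$$

A class of instances with rational data is *hard within $\rho$* if it is NP-hard to distinguish $F_Y^*\le\tau$ from $F_Y^*>\rho\tau$, given an instance and a rational $\tau>0$. The dimensions $K,L,N$ and the number $r$ are part of the input.

### C. Limits Of Model Inference

We first record what elementary methods achieve.

**Theorem 1.** *Using exact symmetric eigendecompositions and polynomially many further operations, one can minimize (3) within the factor $\min\{\kappa,L^2\}$. For all $m$ and $s$, one can likewise minimize the complete-data objective (2) within $\min\{\kappa,L^2\}+2$.*

*Proof.* See Appendix A. ∎

The factor $\kappa$ comes from replacing every coefficient by the smallest one. The next theorem shows that no efficient method does essentially better.

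**Theorem 2.** *There is an absolute constant $c>0$ such that, for every fixed rational $\kappa>1$, two-level single-edge instances with ratio $\kappa$ are hard within $\max\{\kappa^c,\ c\kappa^{1/6}\}$.*

*Proof.* See Appendix F. ∎

In particular, the best factor for (3) is $1+\Theta(\kappa-1)$ as $\kappa\downarrow1$, unless P = NP. A larger exponent is available when the ratio is allowed to grow.

**Theorem 3.** *Fix $\varepsilon>0$, and let $\kappa$ be part of the input. Two-level single-edge instances are hard within $\max\{\kappa^{1/3-\varepsilon},\ L^{1/16}\}$. This holds with $N=K$, and with $\kappa$ and $L$ bounded by polynomials in $K$ that depend on $\varepsilon$.*

*Proof.* See Appendix F. ∎

When $N=K$, the data lie exactly in the FEN model class, so the difficulty comes from the penalty alone. Theorems 2 and 3 also limit any strengthening of the convergence theorem in [1]. Unless P = NP, no polynomial-time choice of initialization, step size and retraction can guarantee these factors.

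The same instances give a result outside functional data analysis.

**Corollary 1.** *There is an absolute $\varepsilon_1>0$ such that, given rational matrices $0\preceq A_1\preceq A_2$ and integers $r<K$, it is NP-hard to approximate*

$$
\max_{G\in\mathrm{St}(L,K)}\ \sum_{k\le r}g_k^TA_1g_k+\sum_{k>r}g_k^TA_2g_k
$$

*within the factor $1+\varepsilon_1$.*

*Proof.* See Appendix F. ∎

## IV. REDUCTION ALGORITHM

The reduction has three stages. We present them starting from the FEN end.

### A. From Staircase Completion To Smoothing

A *staircase instance* consists of a matrix $M_0\in\mathbb R^{n_1\times K}$, an integer $1\le r<K$, and levels $a_i,c_j\in\{0,\dots,p\}$ for its rows and columns. Entry $(i,j)$ is *known* if $a_i\le c_j$, and *free* otherwise. The free entries of $M_0$ are zero. A *completion* is a matrix that agrees with $M_0$ on the known entries. For $\kappa>1$, define

$$
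\Psi(M)=\|M\|_F^2+\kappa\min_{Q\in\mathrm{St}(K,r)}\|MQ\|_F^2,\tag{5}
$$

and let $\Psi^*$ be the minimum over all completions. A good completion is small and nearly has an $r$-dimensional kernel.

To imitate this problem with complete data, we assign a frequency to each row and an amplitude to each column. Put

$$
n=\max\{n_1,K\},\qquad t=\lceil\sqrt\kappa\,\rceil,\qquad L=3nt^{p+1},\qquad\beta=9t^{2p}.
$$

The frequencies $f_i=nt^{a_i+1}+i$ are distinct and lie strictly between $n$ and $L$. Define

$$
\Theta_0=[u_0,\dots,u_{K-1}],\qquad\Theta_1=[u_{f_1},\dots,u_{f_{n_1}}],
$$

$$
\Lambda=\operatorname{diag}\big(\sqrt{\beta\mu_{f_i}}\big),\qquad\Sigma=\operatorname{diag}\big(t^{c_j+1}\big).
$$

We use the coefficients (4) and the data

$$
Y=(\Theta_0+\Theta_1\Lambda^{-1}M_0)\,\Sigma\in\mathbb R^{L\times K}.\tag{6}
$$

**Lemma 1.** *There is a constant $C$, depending only on an upper bound for $\|M_0\|$, such that*

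$$
\Psi^*/C\le F_Y^*\le2\Psi^*+20K.
$$

*The upper bound is achieved by a $G$ whose columns lie in the range of $[\Theta_0,\Theta_1]$.*

*Proof.* See Appendix B. ∎

Changing entry $(i,j)$ costs its squared change times $(\Sigma_{jj}/\Lambda_{ii})^2$. This weight is large on known entries and small on free entries, so it acts as an observation mask.

### B. From Invariant Subspaces To Staircase Completion

A *system* consists of matrices $T_1=I,T_2,\dots,T_q\in\mathbb R^{h\times h}$ and $\Gamma\in\mathbb R^{d\times h}$, all of norm at most one, where $q\ge2$ and $1\le d\le h$. A *witness* is a matrix $J\in\mathbb R^{h\times d}$ with $\Gamma J=I$ whose range is invariant under every $T_l$. The failure of invariance is measured by

$$
\Delta(U)=\sum_{l=1}^q\|(I-UU^T)T_lU\|_F^2,\qquad U\in\mathrm{St}(h,d).
$$

Encoding operators by configurations of subspaces is a classical idea [17]. We need a quantitative version that fits into one staircase.

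For $w=(w_0,\dots,w_q)\in(\mathbb R^h)^{q+1}$, consider three *chains*, each consisting of $q$ linear maps of $w$:

1. $w_0,\ w_1,\ \dots,\ w_{q-1}$;
2. $w_q,\ w_{q-1},\ \dots,\ w_1$;
3. $\sum_{l=1}^qT_l(w_l-w_0),\ \ w_2-w_0,\ \dots,\ w_q-w_0$.

List these maps in this order as $S_1,\dots,S_p$, with $p=3q$. Set $\delta=\kappa^{-1/6}$, and let $\delta_l$ equal $\delta^2$, $\delta$ or $1$ according as $S_l$ is in chain 1, 2 or 3.

The matrix $M$ acts on vectors $(w,y_1,\dots,y_p)$ with $y_l\in\mathbb R^d$. For each $l$ it has two block rows, which return

$$
\delta_lS_lw-\sum_{j\le l}W_{lj}y_j\qquad\text{and}\qquad\delta_l\Gamma S_lw-y_l.\tag{7}
$$

The blocks $W_{lj}$ with $j\le l$ are free, and everything else is known. To see that this is a staircase, give the two block rows levels $l$ and $0$, the columns of $y_j$ level $j-1$, and the columns of $w$ level $p$. Finally set $r=(q+1)d$. For fixed $q$, we have $h\le K\le n=O(h)$ and $\|M_0\|=O(1)$.

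**Lemma 2.** *The following hold with a constant $C$ depending only on $q$.*

*(i) If $J$ is a witness, then $\Psi^*\le C(h+\|J\|_F^2)$.*

*(ii) Put $\eta=\delta\sqrt{\Psi^*}$. There is a $U\in\mathrm{St}(h,d)$ with $\Delta(U)\le C\eta^2$ such that every $\Xi\in\mathrm{St}(h,\nu)$ with $\Gamma\Xi=0$ satisfies*

$$
\nu\le C\delta^{-1}\big(\eta+\|(I-UU^T)\Xi\|_F\big)^2.\tag{8}
$$

*Proof.* See Appendix C. ∎

The first two chains force an approximate kernel to split into $q+1$ subspaces. The third forces them to coincide and to be invariant. The scales $\delta^2,\delta,1$ keep the chains from interfering with one another. It is important for Theorem 2 that $C$ does not depend on $h$.

### C. From Discrete Problems To Invariant Subspaces

Our first starting point is Multicolored Clique. The input is a graph whose vertices are split into $k$ nonempty independent classes, and the question is whether it has a $k$-clique. This is NP-hard, by the usual reduction from Clique with $k$ copies of the vertex set.

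**Lemma 3.** *From such a graph one can construct in polynomial time a system with $q=3$ and the following properties. If the clique exists, there is a witness with $\|J\|_F^2\le h^2$. Otherwise, $\Delta(U)\ge1/(100h^4)$ for every $U$.*

*Proof.* See Appendix D. ∎

A fixed $\kappa$ cannot absorb these powers of $h$. To remove them we use two published theorems.

**Gap 3SAT-5** [20]. There is an $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs in exactly five clauses.

**Property (T)** (Kazhdan; see [21]). There is an absolute $C_T$ with the following property. In any finite-dimensional orthogonal representation $\sigma$ of $\mathrm{SL}_3(\mathbb Z)$, a vector $x$ lies within $C_T\max_\gamma\|\sigma(\gamma)x-x\|$ of the fixed subspace. The maximum is over the six elementary matrices $I+e_ie_j^T$, $i\ne j$.

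**Lemma 4.** *From a 3SAT-5 formula one can construct in polynomial time, to any polynomial number of bits, a system with $q=9$ and $h\le7d$ that has the following properties. If the formula is satisfiable, there is a witness with $\|J\|_F^2=9d$. If every assignment violates at least an $\varepsilon_0$ fraction of the clauses, then the instance (7) has $\Psi^*\ge c'd\,\kappa^{1/6}$ for every $\kappa>1$, where $c'>0$ is absolute.*

*Proof.* See Appendix E. ∎

## V. CONCLUSION

Unequal smoothing coefficients make the FEN objective hard to approximate even with one edge and no missing data. Unless P = NP, the best worst-case factor for that problem is a power of the coefficient ratio, and a common coefficient achieves it up to the exponent.

We have not determined the exact exponent. Our bounds place it between $1/3$ and $1$ when $\kappa$ grows with the input, and between $1/6$ and $1$ for large fixed $\kappa$. The results also concern the objective value, and do not show that estimation is hard for data drawn from the Gaussian model of [1]. Finding conditions on the data under which unequal smoothing can be optimized efficiently is a natural next step.

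## APPENDIX

We use the following elementary facts. Here $P$ and $P'$ are projectors.

- **(F1)** $\|P-P'\|_F^2\ge|\operatorname{rank}P-\operatorname{rank}P'|$. If the ranks agree, then $\|P-P'\|_F^2=2\|(I-P')P\|_F^2$. Both follow by expanding traces.
- **(F2)** A tall or square matrix $V$ is within Frobenius distance $\|V^TV-I\|_F$ of a matrix with orthonormal columns. This follows from the SVD and $|\sigma-1|\le|\sigma^2-1|$.
- **(F3)** If $T$ is symmetric or orthogonal, then $\|TP-PT\|_F^2=2\|(I-P)TP\|_F^2$. The orthogonal case is (F1) applied to $TPT^T$.
- **(F4)** Rounding the diagonal entries of a diagonal matrix $Z$ to the nearer of $0$ and $1$ gives a projector $P^\circ$ with $\|P-P^\circ\|_F\le2\|P-Z\|_F$. Indeed, the Hoffman–Wielandt inequality gives $\|Z-P^\circ\|_F\le\|Z-P\|_F$.

### A. Proof Of Theorem 1

Replace every $\alpha_k$ by $\alpha_{\min}$. The resulting objective lies between $F_Y/\kappa$ and $F_Y$. It is minimized by the top $K$ eigenvectors of $YY^T-\alpha_{\min}H$, which gives the factor $\kappa$.

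Alternatively, replace $H$ by $H'=4L^{-2}(I-u_0u_0^T)$. By (1), $H'\preceq H\preceq L^2H'$. For a fixed range of $G$, the largest value of $\sum_k\alpha_k\langle g_k,u_0\rangle^2$ is $\alpha_{\max}\|G^Tu_0\|^2$, and a rotation of the basis attains it. The modified problem is therefore solved by a top $K$-dimensional eigenspace of $YY^T+4L^{-2}\alpha_{\max}u_0u_0^T$, followed by this rotation. This gives the factor $L^2$.

For (2), apply these methods to $Y=\mathbf Y_{(3)}$. Put $e_i(\Phi)=\|(I-\Phi\Phi^T)\mathbf Y_{(i)}\|_F^2$, and minimize $e_1+e_2$ by an eigendecomposition, as in [15]. The three mode projectors commute, so with the optimal core the objective is at most $e_1(\Phi)+e_2(\Phi)+F_Y(G)$. At an optimal solution of (2), each of these three terms is at most the optimal value. The claimed factor follows. ∎

### B. Proof Of Lemma 1

Since $\beta=(L/nt)^2$, inequality (1) gives

$$
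\beta\Theta_0^TH\Theta_0\preceq\frac{\pi^2}{\kappa}I,\qquad 2t^{a_i}\le\Lambda_{ii}\le2\pi t^{a_i}.
$$

Consequently,

$$
\frac{\Sigma_{jj}}{\Lambda_{ii}}\ge\frac{\sqrt\kappa}{2\pi}\ \text{ on known entries},\qquad
\frac{\Sigma_{jj}}{\Lambda_{ii}}\le\frac12\ \text{ on free entries}.\tag{9}
$$

*Upper bound.* Let $M$ be a completion, let $Q$ attain the minimum in (5), and put $Z=\Theta_0+\Theta_1\Lambda^{-1}M$. Then

$$
Z^TZ\succeq I,\qquad\beta Z^THZ\preceq\frac{\pi^2}{\kappa}I+M^TM.
$$

Choose an orthonormal basis $G$ of the range of $Z$ whose first $r$ columns $G_1$ span the range of $ZQ$. Because $Z^TZ\succeq I$, orthonormalizing $Z$ or $ZQ$ does not increase the total roughness. Hence

$$
\beta\operatorname{tr}(G^THG)\le\frac{\pi^2K}{\kappa}+\|M\|_F^2,\qquad
\beta\operatorname{tr}(G_1^THG_1)\le\frac{\pi^2r}{\kappa}+\|MQ\|_F^2.
$$

The penalty is thus at most $\Psi(M)+2\pi^2K$. By (9), the fitting error is at most

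$$
\|Y-Z\Sigma\|_F^2=\|\Lambda^{-1}(M_0-M)\Sigma\|_F^2\le\tfrac14\|M\|_F^2.
$$

Adding the two bounds proves the claim.

*Lower bound.* Given $G$, write $F=F_Y(G)$ and define

$$
R=G^TY\Sigma^{-1},\qquad M'=\Lambda\Theta_1^TGR.
$$

By (6), $\|R\|\le1+\|M_0\|$. Moreover,

$$
\Theta_1^T(I-GG^T)Y=\Lambda^{-1}(M_0-M')\Sigma.
$$

By (9), resetting the known entries of $M'$ produces a completion $M$ with $\|M-M'\|_F^2\le4\pi^2F/\kappa$.

For every vector $g$ we have $\|\Lambda\Theta_1^Tg\|^2\le\beta g^THg$. Therefore $\|M'\|_F^2\le\|R\|^2F$. Choose $Q\in\mathrm{St}(K,r)$ in the kernel of the last $K-r$ rows of $R$. Only the first $r$ columns of $G$ contribute to $M'Q$, so $\kappa\|M'Q\|_F^2\le\|R\|^2F$. Using this $Q$ in (5) gives

$$
\Psi(M)\le4\|R\|^2F+2(1+\kappa)\frac{4\pi^2F}{\kappa}\le\big(4\|R\|^2+16\pi^2\big)F.\qquad∎
$$

### C. Proof Of Lemma 2

For (i), take $W_{ll}=J$ and set the other free blocks to zero. Suppose that every $w_i$ lies in the range of $J$. Then so does every $S_lw$, and hence $S_lw=J\Gamma S_lw$. With $y_l=\delta_l\Gamma S_lw$, both expressions in (7) vanish. The kernel of $M$ therefore has dimension at least $r$, and

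$$
\Psi(M)=\|M_0\|_F^2+p\|J\|_F^2\le C(h+\|J\|_F^2).
$$

For (ii), the symbol $O(\eta)$ denotes a matrix of Frobenius norm at most $C\eta$. The constant $C$ may change from line to line, but depends only on $q$.

Take an optimal completion $M$ and an optimal matrix $\widehat Q$ in (5). Write $\widehat Q=(Q;Z_1;\dots;Z_p)$ according to the variables $(w,y_1,\dots,y_p)$. Since $\kappa=\delta^{-6}$,

$$
\delta\|W_{lj}\|_F\le\eta,\qquad\|M\widehat Q\|_F\le\delta^2\eta.\tag{10}
$$

**Step 1: separating the chains.** Let $E$ be the stack of the residuals $E_l=\delta_l\Gamma S_lQ-Z_l$. By (10), the number $k$ of its singular values above $\delta^2/2$ is at most $4\eta^2$. So there is a subspace $\mathcal V\subseteq\mathbb R^r$ of codimension $k$ on which $\|Ev\|\le\delta^2\|v\|/2$. A unit vector $v\in\mathcal V$ satisfies

$$
1=\|\widehat Qv\|\le C\|Qv\|+\|Ev\|\le C\|Qv\|+\tfrac12.
$$

We can therefore choose $R\in\mathbb R^{r\times r}$, with range in $\mathcal V$ and $\|R\|\le C$, such that $QR$ has $r-k$ orthonormal columns and $k$ zero columns. Fill in the zero columns to obtain

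$$
\bar Q\in\mathrm{St}((q+1)h,r),\qquad\bar Q=QR+O(\eta).
$$

Define $\widetilde Z_j=Z_jR/\delta_j=\Gamma S_jQR-E_jR/\delta_j$. Since $\delta_j\ge\delta^2$, the choice of $\mathcal V$ and (10) give

$$
\|\widetilde Z_j\|\le C,\qquad\widetilde Z_j=\Gamma S_j\bar Q+O(\eta).\tag{11}
$$

Multiplying the residual of the first block row in (7) by $R/\delta_l$ yields

$$
S_l\bar Q=\sum_{j\le l}\frac{\delta_j}{\delta_l}W_{lj}\widetilde Z_j+O(\eta).
$$

If $j$ belongs to an earlier chain than $l$, then $\delta_j/\delta_l\le\delta$, and the corresponding term is $O(\eta)$ by (10) and (11). Thus

$$
S_l\bar Q=\sum_{\substack{j\le l\\ j\text{ in the chain of }l}}W_{lj}\widetilde Z_j+O(\eta).\tag{12}
$$

Each $\widetilde Z_j$ has $d$ rows. Taking a common kernel of the first $i$ of them in a chain, we obtain:

> (∗) For each chain and each $i\le q$, there is a $V\in\mathrm{St}(r,r-id)$ such that $S_l\bar QV=O(\eta)$ for the first $i$ maps $S_l$ of that chain.

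**Step 2: the kernel splits.** Let $Q_0,\dots,Q_q$ be the block rows of $\bar Q$. We claim that each $Q_l$ is within $O(\eta)$ of a matrix of rank at most $d$. For $l=0$ and $l=q$, this is (∗) with $i=1$.

For $0<l<q$, chains 1 and 2 give $V'\in\mathrm{St}(r,(q-l)d)$ and $V''\in\mathrm{St}(r,ld)$ with

$$
Q_jV'=O(\eta)\quad(j\le l),\qquad Q_jV''=O(\eta)\quad(j\ge l).
$$

In the sum $V'^TV''=\sum_j(Q_jV')^T(Q_jV'')$, each term has one factor that is $O(\eta)$ and another of spectral norm at most one. By (F2), $[V',V'']$ is within $O(\eta)$ of a member of $\mathrm{St}(r,qd)$. The product of $Q_l$ with that member is $O(\eta)$. Since $r-qd=d$, the claim follows.

Choose projectors $P_l$ of rank $d$ with $(I-P_l)Q_l=O(\eta)$, and put $P=\bar Q\bar Q^T$. By (F1),

$$
P=P_0\oplus\dots\oplus P_q+O(\eta).
$$

**Step 3: the summands agree.** Apply (∗) to all of chain 3, and write $\bar QV=(V_0;\dots;V_q)$. This matrix has $d$ orthonormal columns. For $l\ge2$ we have $V_l=V_0+O(\eta)$. The first map of the chain, together with $T_1=I$, gives the same for $l=1$. Hence

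$$
I=\sum_lV_l^TV_l=(q+1)V_0^TV_0+O(\eta).
$$

By (F2), $\sqrt{q+1}\,V_0=U+O(\eta)$ for some $U\in\mathrm{St}(h,d)$. Since $(I-P_l)V_l=O(\eta)$, it follows that $(I-P_l)U=O(\eta)$. Now (F1) gives

$$
P=I_{q+1}\otimes UU^T+O(\eta).\tag{13}
$$

**Step 4: invariance.** Let $S$ be the first map of chain 3. By (12), some projector $P'$ of rank $d$ satisfies $(I-P')SP=O(\eta)$. By (13), $(I-P')S(I_{q+1}\otimes U)=O(\eta)$. Reading off the block columns gives

$$
(I-P')T_lU=O(\eta),\qquad l=1,\dots,q.
$$

The case $l=1$ and (F1) imply $P'=UU^T+O(\eta)$. Therefore $\Delta(U)\le C\eta^2$.

**Step 5: proof of (8).** Put $\zeta=\eta+\|(I-UU^T)\Xi\|_F$ and $R'=\bar Q^T(\Xi;0;\dots;0)$. Then $\|R'\|\le1$, and (13) gives $Q_0R'=\Xi+O(\zeta)$. Since $S_1\bar Q=Q_0$ and $\Gamma\Xi=0$, equations (11) and (12) give

$$
\widetilde Z_1R'=O(\zeta),\qquad\Xi=W_{11}\widetilde Z_1R'+O(\zeta).
$$

Take the Frobenius inner product of the second identity with $\Xi$. Using (10),

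$$
\nu\le\|W_{11}\|_F\|\widetilde Z_1R'\|_F+C\zeta\sqrt\nu\le C\zeta^2/\delta+\nu/2+C\zeta^2.
$$

Since $\delta\le1$, this proves (8). ∎

### D. Proof Of Lemma 3

We use the counting device from the reduction of Clique to partially ordered knapsack [18]. Let $b$ be one more than the number of vertices. Form a digraph with one node for each vertex and a directed cycle of $b$ nodes for each edge. From one node of each cycle, add arcs to the two endpoints of its edge. Let $h$ be the number of nodes and put $d=k+b\binom k2$. We may assume $h\ge d$, since otherwise there is no clique.

Call a node set *closed* if no arc leaves it. A closed set consists of whole cycles and fewer than $b$ vertex nodes. If it has size $d$, it must therefore contain $\binom k2$ cycles and $k$ vertices. So a closed set of size $d$ exists exactly when the clique does.

Define

$$
T_2=\frac1h\operatorname{diag}(1,\dots,h),\qquad T_3=\frac1h\sum_{i\to j}e_je_i^T.
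$$

Give each vertex node its class as a type. Give each cycle node a type consisting of the pair of classes joined by its edge and its position in the cycle. There are $d$ possible types. Let $\Gamma$ be $h^{-1/2}$ times the type-by-node incidence matrix. All three matrices have norm at most one.

The closed set of a clique has exactly one node of each type. Its coordinate vectors, multiplied by $\sqrt h$, form a witness with $\|J\|_F^2=hd\le h^2$.

Conversely, suppose that $\xi=\sqrt{\Delta(U)}<1/(10h^2)$, and put $P=UU^T$. By (F3) for $T_2$, the off-diagonal part of $P$ has Frobenius norm at most $\sqrt2h\xi$. By (F4), some coordinate projector $P^\circ$ satisfies $\|P-P^\circ\|_F\le3h\xi<1$. It has rank $d$ by (F1), and

$$
\|(I-P^\circ)T_3P^\circ\|_F\le\xi+6h\xi<1/h.
$$

Every nonzero entry of $T_3$ equals $1/h$. The support of $P^\circ$ is therefore closed, and the clique exists. ∎

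### E. Proof Of Lemma 4

We apply property (T) to the conjugation action on matrices, as in the construction of dimension expanders by Lubotzky and Zelmanov [19].

**Construction.** Call each variable and each clause an *object*, and let $z$ be the number of objects. There are $5z/8$ clauses. The *values* of a variable are its two truth values, and those of a clause are its seven satisfying assignments. Number the values of each object consecutively from $1$.

Assign to the objects $o$ distinct primes $\ell_o$, using the $(z+1)$st through the $(2z)$th prime. By Chebyshev's estimates, these primes have polynomial size and lie within a constant factor of one another.

Let $\rho_o$ be the orthogonal representation of $\mathrm{SL}_3(\mathbb Z)$ on the real functions with sum zero on the projective plane over $\mathbb F_{\ell_o}$. Its dimension is $d_o=\ell_o^2+\ell_o$. The action on the plane is doubly transitive, so $\rho_o$ is absolutely irreducible. Different objects have different dimensions, so their representations are inequivalent. We use the Helmert orthonormal basis, whose entries involve only square roots of rationals.

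The space $\mathbb R^h$ has one block $\mathbb R^{d_o}$ for each object $o$ and each of its values $a$. Put $d=\sum_od_o$, so that $d\le h\le7d$. Define the system as follows.

- $T_2,\dots,T_7$ represent the six elementary matrices, acting by $\rho_o$ on each block $(o,a)$.
- $T_8$ is the scalar $a/7$ on block $(o,a)$.
- For each clause $o$, value $a$ and variable $v$ of that clause, $T_9$ has a block from $(o,a)$ to $(v,a|_v)$. It equals $1/8$ times the rectangular identity matrix. All other blocks of $T_9$ vanish.
- $\Gamma$ sends $(x_{o,a})$ to $\big(\frac13\sum_ax_{o,a}\big)_o$.

The matrix $T_9$ has at most $3$ nonzero entries in a column and $20$ in a row, so $\|T_9\|\le\sqrt{60}/8<1$. Also $\|\Gamma\|\le\sqrt7/3<1$.

A satisfying assignment selects one block for each object, and the sum of these blocks is invariant. Three times its inclusion map is a witness with $\|J\|_F^2=9d$.

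**Rounding.** Take $U$ and $\eta$ from Lemma 2(ii), and put $P=UU^T$. By (F3), $P$ commutes up to $O(\eta)$ with each of $T_2,\dots,T_8$.

Property (T), applied to conjugation, places $P$ within $O(\eta)$ of a matrix commuting with $T_2,\dots,T_7$. By Schur's lemma, that matrix has the form $\bigoplus_oZ_o\otimes I_{d_o}$.

Now delete all blocks between different eigenspaces of $T_8$. This operation is a contraction in Frobenius norm. It changes $P$ by $O(\eta)$, because distinct eigenvalues of $T_8$ differ by at least $1/7$. Hence $P$ is within $O(\eta)$ of a matrix that is scalar on each block $(o,a)$ and zero elsewhere.

By (F4), there are sets of values $\mathcal S_o$ such that the projector $P^\circ$ onto the blocks $(o,a)$ with $a\in\mathcal S_o$ satisfies $P^\circ=P+O(\eta)$.

**Counting.** The intersection of $\ker\Gamma$ with the range of $P^\circ$ has dimension

$$
\nu=\sum_od_o\max\{|\mathcal S_o|-1,0\}.
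$$

An orthonormal basis $\Xi$ of this intersection satisfies $(I-P)\Xi=O(\eta)$. Thus $\nu\le C\eta^2/\delta$ by (8). By (F1), we also have $|\operatorname{rank}P^\circ-d|\le C\eta^2$, and so

$$
\sum_{o:\,\mathcal S_o=\emptyset}d_o=\nu-(\operatorname{rank}P^\circ-d)\le C\eta^2/\delta.
$$

With $d_{\min}=\min_od_o$, at most $C\eta^2/(\delta d_{\min})$ objects therefore have $|\mathcal S_o|\ne1$.

Call a triple $(o,a,v)$ *bad* if $v$ is a variable of the clause $o$, $a\in\mathcal S_o$, and $a|_v\notin\mathcal S_v$. Each bad triple contributes at least $d_{\min}/64$ to $\|(I-P^\circ)T_9P^\circ\|_F^2$, which is at most $C\eta^2$. So there are at most $C\eta^2/d_{\min}$ bad triples.

Give each variable $v$ a value from $\mathcal S_v$, choosing arbitrarily if this set is empty. A clause is satisfied whenever it and its three variables have singleton sets and it belongs to no bad triple. Each variable occurs five times, so at most $C\eta^2/(\delta d_{\min})$ clauses are violated.

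If at least $5\varepsilon_0z/8$ clauses must be violated, then $\eta^2/\delta$ is at least a constant times $zd_{\min}$, and hence at least $c'd$. Since $\eta^2=\delta^2\Psi^*$, we obtain $\Psi^*\ge c'd/\delta=c'd\,\kappa^{1/6}$. ∎

### F. Proofs Of Theorems 2 And 3 And Corollary 1

**Rational data.** For fixed coefficients, $\sqrt{F_Y(G)}$ is 1-Lipschitz in $Y$ in Frobenius norm, uniformly in $G$. The same holds for $\sqrt{F_Y^*}$. All data entries and thresholds below are polynomially bounded and computable to polynomially many bits. We may therefore analyze the exact real instances and then round them. This changes each gap by an arbitrarily small relative amount, which the constants absorb. The coefficients $\alpha_k$ are already rational.

**Proof of Theorem 3.** Apply Lemmas 3, 2 and 1 in that order. If the clique exists, then $F_Y^*\le Ch^2$. Otherwise,

$$
\frac1{100h^4}\le\Delta(U)\le C\kappa^{-1/3}\Psi^*\le C'\kappa^{-1/3}F_Y^*.
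$$

The gap is therefore at least a constant times $\kappa^{1/3}h^{-6}$. Here $p=9$, so $L=O(h\kappa^5)$, and (6) has $N=K$ columns.

Choose $\kappa=h^a$, where the fixed integer $a$ is large in terms of $\varepsilon$. Since $5/16<1/3$, the gap exceeds twice each of $\kappa^{1/3-\varepsilon}$ and $L^{1/16}$ for all large $h$. The reduction has polynomial size. ∎

**Proof of Theorem 2.** Apply Lemmas 4, 2 and 1. For fixed $\kappa$, the reduction has polynomial size. There are absolute constants $C_1,c_1>0$ such that the two cases of Gap 3SAT-5 give, respectively,

$$
F_Y^*\le C_1d\qquad\text{and}\qquad F_Y^*\ge c_1d\,\kappa^{1/6}.\tag{14}
$$

Choose an integer $\kappa_0\ge2$ such that $(c_1/C_1)\kappa^{1/6}\ge2\kappa^{1/7}$ for all $\kappa\ge\kappa_0$. Then (14) proves the theorem in that range.

For $1<\kappa<\kappa_0$, start from the instance $(Y,\alpha,\beta)$ constructed for $\kappa_0$. Let $\mathcal I$ index the eigenvectors in $[\Theta_0,\Theta_1]$, and put

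$$
H_0=\sum_{j\in\mathcal I}\mu_ju_ju_j^T,\qquad\tau_0=\beta\operatorname{tr}H_0,\qquad\theta=\frac{\kappa-1}{\kappa_0-1}.
$$

Since $\beta$ is an absolute constant and $|\mathcal I|=O(d)$, we have $\tau_0=O(d)$.

Use the new coefficients $\alpha_k'=\theta\alpha_k+(1-\theta)\beta$, which take the two values $\kappa\beta$ and $\beta$. Form $Y'$ by appending to $\sqrt\theta\,Y$ the columns $\sqrt{(1-\theta)\beta\mu_j}\,u_j$ for $j\in\mathcal I$. The new objective is

$$
F_{Y'}(G)=\theta F_Y(G)+(1-\theta)\tau_0+(1-\theta)\beta\operatorname{tr}\big(G^T(H-H_0)G\big).
$$

The last term is nonnegative, and it vanishes for the basis supplied by the upper bound of Lemma 1. The two cases therefore give

$$
F_{Y'}^*\le\theta C_1d+(1-\theta)\tau_0\qquad\text{and}\qquad F_{Y'}^*\ge2\theta C_1d+(1-\theta)\tau_0.
$$

The ratio of these bounds is at least $1+c_2(\kappa-1)$ for an absolute $c_2>0$. For $0<c\le1$, concavity gives $\kappa^c\le1+c(\kappa-1)$. Taking $c<\min\{c_2,\ 1/7,\ c_1/C_1,\ \kappa_0^{-1/6}\}$ completes the proof. ∎

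**Proof of Corollary 1.** Use the rounded instance (14) with $\kappa=\kappa_0$, and define

$$
A_1=YY^T+\kappa_0\beta(4I-H),\qquad A_2=YY^T+\beta(4\kappa_0I-H).
$$

Since $0\preceq H\preceq4I$, we have $0\preceq A_1\preceq A_2$. The objective of the corollary equals

$$
\|Y\|_F^2+4\kappa_0\beta K-F_Y(G).
$$

The constant term is $O(d)$, because $t$, $p$ and $\beta$ are absolute constants in (6). By (14), the maxima in the two cases are separated by a known gap of size $\Omega(d)$. Their ratio is thus bounded away from one. ∎

## REFERENCES

[1] H. Xu and C. Zhang, "Functional-edged network modeling," arXiv:2404.00218, 2024.

[2] J. A. Rice and B. W. Silverman, "Estimating the mean and covariance structure nonparametrically when the data are curves," *J. R. Stat. Soc. B*, vol. 53, 1991.

[3] B. W. Silverman, "Smoothed functional principal components analysis by choice of norm," *Ann. Statist.*, vol. 24, 1996.

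[4] J. Z. Huang, H. Shen, and A. Buja, "Functional principal components analysis via penalized rank one approximation," *Electron. J. Stat.*, vol. 2, 2008.

[5] M. Bolla, G. Michaletzky, G. Tusnády, and M. Ziermann, "Extrema of sums of heterogeneous quadratic forms," *Linear Algebra Appl.*, vol. 269, 1998.

[6] K. Gilman, S. Burer, and L. Balzano, "A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold," arXiv:2205.13653.

[7] Z. Lai, L.-H. Lim, and K. Ye, "Grassmannian optimization is NP-hard," arXiv:2406.19377.

[8] Z. Lai, L.-H. Lim, and T. Tang, "Stiefel optimization is NP-hard," arXiv:2507.02839.

[9] K. Shu, "The unbalanced Procrustes problem is NP-hard," arXiv:2612.01913.

[10] "A rank-one linear term makes orthogonal trace minimization NP-hard," arXiv:2612.06647.

[11] "Nonsymmetric orthogonal trace optimization: Strong NP-hardness and a sharp two-thirds range guarantee," arXiv:2612.46844.

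[12] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[13] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, "Computational limits for matrix completion," in *Proc. COLT*, 2014.

[14] H. J. Woerdeman, "Minimal rank completions for block matrices," *Linear Algebra Appl.*, vol. 121, 1989.

[15] L. De Lathauwer, B. De Moor, and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.

[16] M. Fahrbach and M. Ghadiri, "A tight lower bound for the approximation guarantee of higher-order singular value decomposition," arXiv:2508.06693.

[17] I. M. Gelfand and V. A. Ponomarev, "Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space," *Colloq. Math. Soc. János Bolyai*, vol. 5, 1972.

[18] D. S. Johnson and K. A. Niemi, "On knapsacks, partitions, and a new dynamic programming technique for trees," *Math. Oper. Res.*, vol. 8, 1983.

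[19] A. Lubotzky and E. Zelmanov, "Dimension expanders," *J. Algebra*, vol. 319, 2008.

[20] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[21] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*. Cambridge University Press, 2008.
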